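# Uniform convergence under local Lipschitz conditions

Claude

*Autonomous unpublished manuscript*

### A capacity criterion and matching counter examples

A global Lipschitz condition turns pointwise laws of large numbers into uniform ones. Pötscher and Prucha (1994) showed by example that a local Lipschitz condition, whose random bound varies with the parameter, need not do so. We determine when it does. For a compact metric space $(\Theta,\rho)$, a subadditive modulus $h$, and local Lipschitz bounds with bounded $p$th moments, pointwise convergence always implies uniform convergence in probability if and only if $\Theta$ has zero capacity for the kernel $h(\rho)^{-p}$. If the capacity is positive and $p\ge1$, the uniform law of large numbers can fail even for bounded continuous summands whose values on every finite set of parameters are eventually i.i.d. We also find the best constant in the associated maximal inequality and, for bounded summands on a cube with $h(x)=x^\alpha$, the exact order of the worst-case uniform error.

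*Key words:* Uniform laws of large numbers; Local Lipschitz conditions; Capacity; Maximal inequalities

## 1. Introduction

Lipschitz conditions enter generic uniform laws of large numbers (ULLNs) in two forms. Andrews (1987) assumes a *local* condition,

$$|Q_n(\theta)-Q_n(\theta')|\le B_n(\theta')\,h(\rho(\theta,\theta')),$$

together with laws of large numbers for local suprema and infima. Newey (1991) and Andrews (1992) need only pointwise laws of large numbers, but their condition is *global*: $B_n$ may not depend on $\theta'$. Pötscher and Prucha (1994), henceforth PP, trace this difference to the order of a supremum and an expectation in the underlying equicontinuity concepts. Their Example 4 has $\Theta=[0,1]$ and $h(x)=x^{1/2}$, and satisfies the local condition and the pointwise laws but no ULLN. They conclude that the pointwise approach requires the global condition.

Our first aim is to find the exact scope of this conclusion. The example in PP is a spike of height one at a random point $\xi$. Such a spike forces $B_n(\theta')\ge 1/h(\rho(\theta',\xi))$, and the $p$th moment of this quantity is a potential of the law of $\xi$. We show that, for compact $\Theta$ and subadditive $h$, this is the only obstruction: the local condition with $p$th moments suffices exactly when $\Theta$ has zero capacity. On $[0,1]^k$ with $h(x)=x^\alpha$, $0<\alpha\le1$, the criterion is $\alpha p\ge k$. Thus, for a scalar parameter, the ordinary local Lipschitz condition with first moments is enough.

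Our second aim is to see whether stronger assumptions at fixed parameter values can move this boundary. Our main construction shows that even eventual independence cannot. On every compact space of positive capacity, with $p\ge1$, we obtain bounded continuous summands that satisfy the local condition and violate the ULLN. Yet on each finite set of parameters they have, after finitely many terms, exactly the joint law of one fixed i.i.d. sequence satisfying the *global* condition.

Independence does affect rates. For bounded summands on the cube at the boundary $\alpha p=k$, the worst-case uniform error has order $(\log n)^{-1/p}$ under a pointwise root-$n$ moment bound. The order is $n^{-1/(p+2)}$ if the summands are independent at each parameter value, and $n^{-1/2}$ if they are independent at each pair of values.

Two parts of this picture are within reach of earlier work. On a cube with $\alpha p<k$, the spike of PP already gives a discontinuous counter example. For $\alpha p>k$ and moment bounds uniform in $\theta'$, sufficiency follows from the covering argument in footnote 8 of PP, or from Kolmogorov's chaining argument; see Talagrand (1990) and Cox and van Winden (2024) for chaining on general spaces. Neither argument reaches the boundary; cp. Remark 3.1. Adams and Nobel (2013) give a class of sets whose ULLN holds for i.i.d. data but fails for an ergodic process with the same marginal distribution. Our example matches entire joint laws over time, and does so for Lipschitz functions on a prescribed compact space. We are not aware of earlier versions of the capacity criterion, of this example, or of the boundary rates.

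Section 2 introduces the concepts, and section 3 gives the criterion and the maximal inequality. Section 4 treats sample averages, and section 5 totally bounded spaces. The constructions are carried out in section 6. The remaining proofs are in the appendix.

## 2. Local Lipschitz conditions and capacity

Except in section 5, $(\Theta,\rho)$ is a nonempty compact metric space. The modulus $h:[0,\infty)\to[0,\infty)$ is nondecreasing and subadditive, with $h(0)=h(0+)=0$ and $h(x)>0$ for $x>0$. Then $d=h\circ\rho$ is a metric uniformly equivalent to $\rho$. The word Lipschitz refers to $d$, and $U(\theta,r)$ denotes an open $d$-ball. As in PP, suprema of random functions are assumed measurable. This is automatic in our examples.

**Definition 2.1.** Real random functions $Q_n$ satisfy the *local Lipschitz condition* with bounds $B_n(\theta')$ if, for each $\theta'\in\Theta$, the $B_n(\theta')$ are finite nonnegative random variables and there are a radius $\eta(\theta')\in(0,\infty]$ and a null set $N(\theta')$ outside which

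$$|Q_n(\theta)-Q_n(\theta')|\le B_n(\theta')\,d(\theta,\theta')\quad\text{for all } n \text{ and all }\theta\in U(\theta',\eta(\theta')). \tag{2.1}$$

The condition has *infinite radius* if $\eta\equiv\infty$.

This is condition (2.8) of PP. In the next definition $\mu$ ranges over the Borel probability measures on $\Theta$, and $0^{-p}=\infty$.

**Definition 2.2.** Let $p>0$. The *potential* of $\mu$ is $W^\mu(\theta)=\int d(\theta,x)^{-p}\mu(dx)$. The space $\Theta$ is *$p$-polar*, or has *zero capacity*, if $\int W^\mu d\mu=\infty$ for every $\mu$. For $a>0$ put

$$V_p(a)=\min_\mu\max_{\theta\in\Theta}\int (a+d(\theta,x))^{-p}\mu(dx). \tag{2.2}$$

The minimum is attained by weak compactness. The number $1/V_p(a)$ is a capacity of $\Theta$ for the kernel $(a+d)^{-p}$. Lemmata A.2 (with $c\equiv1$) and A.3 show that $\Theta$ is $p$-polar iff $V_p(a)\to\infty$ as $a\downarrow0$.

*Remark 2.1.* (i) Let $\Theta=[0,1]^k$ with the maximum metric, and $h(x)=x^\alpha$, $0<\alpha\le1$. Then for $0<\delta\le3/4$,

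$$V_p(\delta^\alpha)\asymp\int_0^1\frac{r^{k-1}\,dr}{(\delta^\alpha+r^\alpha)^p}\asymp\begin{cases}1,&\alpha p<k,\\ \log(1/\delta),&\alpha p=k,\\ \delta^{k-\alpha p},&\alpha p>k.\end{cases} \tag{2.3}$$

Here $\asymp$ denotes equality up to positive factors depending only on $k,\alpha,p$. To verify this, note that $V_p(a)$ lies between the minimum and the maximum over $\theta$ of $\int_\Theta(a+d(\theta,x))^{-p}dx$, the lower bound following from Fubini's theorem. Each $\rho$-ball of radius $r\le1$ has volume between $r^k$ and $(2r)^k$, which gives (2.3). In particular, the cube is $p$-polar iff $\alpha p\ge k$.

(ii) For the same $h$, a compact subset of $\mathbb R^k$ is $p$-polar if its $\alpha p$-dimensional Hausdorff measure is finite. It is not $p$-polar if its Hausdorff dimension exceeds $\alpha p$; see Mattila (1995, ch. 8).

(iii) A countable compact space is $p$-polar for every $p$, however large its covering numbers, because every $\mu$ has an atom.

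## 3. From pointwise to uniform convergence

In the following theorem neither the radius nor the moment bound has to be uniform in $\theta$.

**Theorem 3.1.** *Let $p>0$.*

(a) *Let $\Theta$ be $p$-polar, and let $Q_n$ satisfy the local Lipschitz condition with*

$$\limsup_n \mathrm EB_n(\theta)^p<\infty\qquad\Big[\mathrm E\limsup_n B_n(\theta)^p<\infty\Big]\qquad\text{for each }\theta\in\Theta. \tag{3.1}$$

*If $Q_n(\theta)\to0$ i.p. [a.s.] for each $\theta$ in a dense subset of $\Theta$, then $\sup_\theta|Q_n(\theta)|\to0$ i.p. [a.s.].*

(b) *If $\Theta$ is not $p$-polar, there are continuous random functions $Q_n$ satisfying the local Lipschitz condition with infinite radius and $\sup_\theta \mathrm E\sup_nB_n(\theta)^p<\infty$, such that $Q_n(\theta)\to0$ a.s. for each $\theta$ while $\sup_\theta|Q_n(\theta)|=1$ for all $n$.*

The proof replaces the usual finite cover by a finite weighted sum of kernels; see Lemma A.2. That lemma is a relative of Evans' (1936) theorem on infinite potentials, and the use of minimax arguments in this context is classical; see Fuglede (1965). The same device gives a quantitative result with the best possible constant.

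**Theorem 3.2.** *Let $p,a>0$, and let a random function $Q$ satisfy the local Lipschitz condition with infinite radius and bounds $B(\theta)$. Then*

$$\mathrm E\sup_\theta|Q(\theta)|^p\le\frac1{V_p(a)}\sup_\theta \mathrm E\max\{|Q(\theta)|/a,\;B(\theta)\}^p, \tag{3.2}$$

$$\mathrm E\sup_{d(x,y)\le a}|Q(x)-Q(y)|^p\le\frac{2^p}{V_p(a)}\sup_\theta \mathrm EB(\theta)^p. \tag{3.3}$$

*For every $\Theta$, $p$ and $a$, there is a continuous $Q$ for which both sides of (3.2) equal one.*

*Remark 3.1.* Theorem 3.1(a) does not follow from the increment bound $\mathrm E|Q_n(\theta)-Q_n(\theta')|^p\le Cd(\theta,\theta')^p$ on which chaining rests. Take $k=\alpha=p=1$ and the tents $Q_n(\theta)=(1-n|\theta-\xi|)_+$ from Example 1 of PP, with $\xi$ uniform. They satisfy the increment bound with $C=2$, and converge pointwise but not uniformly. Their smallest local Lipschitz bounds have means of order $\log n$, so they just fail (3.1).

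## 4. Uniform laws of large numbers

Now let $Q_n=n^{-1}\sum_{t=1}^nq_t$, with each $q_t(\theta)$ integrable, and put $Z_n=Q_n-\mathrm EQ_n$. We write $b_t(\theta)$ for local Lipschitz bounds of $q_t$.

### 4.1. The criterion for sample averages

**Corollary 4.1.** *Let $p\ge1$ and let $\Theta$ be $p$-polar. Let $q_t$ satisfy the local Lipschitz condition with $\sup_nn^{-1}\sum_{t\le n}\mathrm Eb_t(\theta)^p<\infty$ for each $\theta$. [Assume also that $\mathrm E(\limsup_nn^{-1}\sum_{t\le n}b_t(\theta))^p<\infty$ for each $\theta$.] If $Z_n(\theta)\to0$ i.p. [a.s.] for each $\theta$ in a dense set, then $\sup_\theta|Z_n(\theta)|\to0$ i.p. [a.s.].*

Polarity remains necessary when the pointwise laws are replaced by a much stronger assumption. Below, $f|_F$ is the restriction of $f$ to $F$.

**Theorem 4.2.** *Let $p\ge1$ and suppose that $\Theta$ is not $p$-polar. Let $0<\varepsilon<1/2$, and let $1\le m_1\le m_2\le\cdots$ be integers tending to infinity. There exist a random point $\xi$ with a nonatomic law and two sequences $q_t,\tilde q_t$ of random Lipschitz functions from $\Theta$ to $[0,1]$ with the following properties.*

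(a) *The $\tilde q_t$ are i.i.d., and their global Lipschitz constants have $p$th moment at most $\varepsilon$.*

(b) *If $F\subseteq\Theta$ and $|F|\le m_T$, then $(q_t|_F)_{t\ge T}$ has the same law as $(\tilde q_t|_F)_{t\ge T}$ and is independent of $(q_1,\dots,q_{T-1})$.*

(c) *The $q_t$ satisfy the local Lipschitz condition with infinite radius, and*

$$\sup_\theta\sup_t\mathrm Eb_t(\theta)^p<\infty,\qquad\sup_\theta \mathrm E\Big(\limsup_nn^{-1}\sum_{t\le n}b_t(\theta)\Big)^p<\infty.$$

(d) *$\mathrm E\sup_\theta Z_n(\theta)\ge1-2\varepsilon$ for all $n$. Almost surely, $\liminf_n\sup_\theta Z_n(\theta)\ge1-2\varepsilon$ and every sequence of maximizers of $Q_n$ converges to $\xi$.*

*Remark 4.1.* (i) Since $m_1$ is arbitrary, the projections on all sets of a prescribed size can be made i.i.d. from $t=1$ onward. This cannot be done for all finite sets at once. By continuity the functions $q_t$ would then be i.i.d., and the classical ULLN would apply; cp. Jennrich (1969).

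(ii) Continuity is what makes (b) difficult. The spike in Example 4 of PP satisfies such a property trivially, because it is a discontinuous modification of the zero function. The tents of Remark 3.1 are continuous, but their values at a fixed point are neither independent nor identically distributed.

(iii) The theorem yields an inconsistent extremum estimator. Take $\varepsilon<1/4$, fix $\theta_0$, and subtract $\mathrm E\tilde q_1(\theta)+\varepsilon\, d(\theta,\theta_0)/\operatorname{diam}_d\Theta$ from $q_t(\theta)$. The expected criterion then has the identifiably unique maximizer $\theta_0$. By Example 2, the sample criterion is asymptotically at least $1-3\varepsilon$ at $\xi$, and at most $\varepsilon$ outside any neighborhood of $\xi$. Its maximizers therefore converge a.s. to $\xi\ne\theta_0$.

### 4.2. Worst-case rates

Let $\Theta$ and $h$ be as in Remark 2.1(i), and let $p\ge1$. Consider continuous random functions $q_1,\dots,q_n:\Theta\to[-1,1]$ that satisfy the local Lipschitz condition with infinite radius and $\mathrm Eb_t(\theta)^p\le1$ for all $t,\theta$. Let $R_j(n)$ be the supremum of $\mathrm E\sup_\theta|Z_n(\theta)|$ over all such families that also satisfy condition $(\mathrm I_j)$:

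- $(\mathrm I_0)$ For each $\theta$, $\mathrm E|Z_n(\theta)|^p\le n^{-p/2}$.
- $(\mathrm I_1)$ For each $\theta$, the variables $q_t(\theta)$, $t\le n$, are independent.
- $(\mathrm I_2)$ For each $\theta,\theta'$, the vectors $(q_t(\theta),q_t(\theta'))$, $t\le n$, are independent.

The least favorable family may depend on $n$.

**Theorem 4.3.** *For $n\ge2$, up to positive factors depending only on $k,\alpha,p$, the quantities $R_j(n)$ are as follows.*

| | $\alpha p<k$ | $\alpha p=k$ | $\alpha p>k$ |
|---|---|---|---|
| $R_0(n)$ | $1$ | $(\log n)^{-1/p}$ | $n^{-1/2+k/(2\alpha p)}$ |
| $R_1(n)$ | $1$ | $n^{-1/(p+2)}$ | $(n^{-1}\log n)^{1/2}$ |
| $R_2(n)$ | $1$ | $n^{-1/2}$ | $n^{-1/2}$ |

For the ordinary Lipschitz condition with first moments, the three rates are thus $1/\log n$, $n^{-1/3}$ and $n^{-1/2}$ on an interval. On a square, none of the three conditions guarantees convergence.

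## 5. Totally bounded parameter spaces

PP relate uniform convergence on a totally bounded space to uniform convergence on its compact completion $\Theta^*$. In our problem the relevant capacity is that of $\Theta^*$, provided the radius and the moment bound are uniform, as in their condition (2.10a).

**Theorem 5.1.** *Let $\Theta$ be totally bounded and $p>0$. Consider sequences $Q_n$ satisfying the local Lipschitz condition with constant radius and $\sup_\theta\limsup_n\mathrm EB_n(\theta)^p<\infty$. Pointwise convergence to zero i.p. implies uniform convergence i.p. for all such sequences iff $\Theta^*$ is $p$-polar.*

## 6. Counter examples

*Example 1 (the extremal function):* For a random point $\xi$ and $a>0$, put

$$Q(\theta)=\frac a{a+d(\theta,\xi)},\qquad B(\theta)=\frac1{a+d(\theta,\xi)}=\frac{Q(\theta)}a.$$

Then $\sup_\theta Q(\theta)=1$, and

$$|Q(\theta)-Q(\theta')|=Q(\theta)B(\theta')\,|d(\theta,\xi)-d(\theta',\xi)|\le B(\theta')d(\theta,\theta').$$

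If the law of $\xi$ attains the minimum in (2.2), both sides of (3.2) equal one. If $\Theta$ is not $p$-polar, give $\xi$ the nonatomic law of Lemma A.3 and take $a=1/n$. Then $B_n(\theta)\le1/d(\theta,\xi)$, and Theorem 3.1(b) follows. ∎

The next example places a narrow bump at the same point $\xi$ in most periods. Given the past, the precise location of the new bump is still diffuse. Lemma A.4 then lets us cancel its effect on all $m_t$-point distributions by changing $q_t$ on an event of very small probability.

*Example 2 (proof of Theorem 4.2):* Take $\mu$ and $\psi(r)=o(r^p)$ from Lemma A.3, and the constants $\gamma_m$ from Lemma A.4.

*Scales.* We define recursively finite families $\mathcal D_t$ of disjoint Borel sets, each of positive $\mu$-mass and with total mass one. Start with $\mathcal D_1=\{\Theta\}$. Given $\mathcal D_t$, let $\beta_t$ be the smallest mass of its members. Choose $0<r_t\le1/t$ so small that

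$$\tau_t:=\gamma_{m_t}\psi(5r_t)/\beta_t\quad\text{satisfies}\quad|\mathcal D_t|\,\tau_t\,r_t^{-p}\le\varepsilon2^{-t}. \tag{6.1}$$

Choose a finite set $S_t\subseteq\Theta$ and a Borel map $\pi_t:\Theta\to S_t$ with $d(x,\pi_t(x))<r_t$ for all $x$. Let $\mathcal D_{t+1}$ consist of those sets $D\cap\pi_t^{-1}(s)$, $D\in\mathcal D_t$, $s\in S_t$, that have positive mass.

For $D\in\mathcal D_t$ put $\lambda^{t,D}_s=\mu(D\cap\pi_t^{-1}(s))/\mu(D)$. If $d(\pi_t(x),s)<4r_t$, then $x\in U(s,5r_t)$. Hence Lemma A.4 applies to $S_t,r_t,\lambda^{t,D},m_t$ with $M=\beta_t/\psi(5r_t)$. It supplies bumps $\varphi_{t,s}$ and probability laws $P^\pm_{t,D}$ on finitely many $[0,1]$-valued $r_t^{-1}$-Lipschitz functions, such that the signed measure

$$\Delta_{t,D}=\sum_s\lambda_s^{t,D}\delta_{\varphi_{t,s}}-\delta_0+\tau_tP^-_{t,D}-\tau_tP^+_{t,D} \tag{6.2}$$

has image zero under $f\mapsto f|_F$ whenever $|F|\le m_t$. Here $\delta_f$ is the point mass at $f$.

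*The processes.* Put $\kappa=(1+\sum_\ell|\mathcal D_\ell|\tau_\ell)^{-1}$. By (6.1), $\kappa\ge1-\varepsilon$. Let $\xi$ have law $\mu$. After discarding a null set, $\xi$ lies in a unique $D_t\in\mathcal D_t$ for every $t$.

Independently of $\xi$, take i.i.d. triples $(J_t,f_t^+,f_t^-)$ as follows. With probability $\kappa$, $J_t=0$ and $f_t^\pm=0$. For each $\ell\ge1$ and $D\in\mathcal D_\ell$, with probability $\kappa\tau_\ell$, $J_t=(\ell,D)$ and $f_t^\pm$ are drawn independently from $P_{\ell,D}^\pm$. Define

$$\tilde q_t=f_t^+,\qquad q_t=\begin{cases}\varphi_{t,\pi_t(\xi)},&J_t=0,\\ f_t^-,&J_t=(t,D_t),\\ f_t^+,&\text{otherwise.}\end{cases}$$

*Property (a).* Put $L_t=1/r_\ell$ if $J_t=(\ell,D)$, and $L_t=0$ if $J_t=0$. Both functions $f_t^\pm$ are $L_t$-Lipschitz. The $L_t$ are i.i.d., and $\mathrm EL_t^p\le\varepsilon$ by (6.1).

*Property (b).* Let $\mathcal G_t$ be generated by $D_t$ and the triples with index less than $t$. The set $D_t$ determines $D_s$ and $\pi_s(\xi)$ for $s<t$, so $q_1,\dots,q_{t-1}$ are $\mathcal G_t$-measurable. Given $\mathcal G_t$, the point $\pi_t(\xi)$ has law $\lambda^{t,D_t}$. The $t$th triple is independent of $\mathcal G_t$ and $\xi$ jointly. Therefore

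$$\operatorname{Law}(q_t\mid\mathcal G_t)=\operatorname{Law}(\tilde q_1)+\kappa\Delta_{t,D_t}.$$

If $|F|\le m_t$, it follows that $q_t|_F$ is independent of $\mathcal G_t$ and has the law of $\tilde q_1|_F$. Induction over $t\ge T$ gives (b).

*Property (c).* The bump $\varphi_{t,\pi_t(\xi)}$ is $r_t^{-1}$-Lipschitz, equals one at $\xi$, and vanishes outside $U(\xi,3r_t)$. By Lemma A.5 we may take

$$b_t(\theta)=\frac5{r_t+d(\theta,\xi)}+L_t.$$

The strong law for $L_t$ gives $\limsup_nn^{-1}\sum_{t\le n}b_t(\theta)\le5/d(\theta,\xi)+\mathrm EL_1$ a.s. Both assertions in (c) now follow from $\sup_\theta W^\mu(\theta)<\infty$.

*Property (d).* By (b), $\mathrm Eq_t(\theta)=\mathrm E\tilde q_1(\theta)\le1-\kappa\le\varepsilon$ for all $t,\theta$. On the other hand,

$$Q_n(\xi)\ge n^{-1}\sum_{t\le n}\mathbf 1(J_t=0),$$

and the right-hand side has mean $\kappa$ and converges to $\kappa$ a.s. This gives both lower bounds.

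Once $3r_t\le\delta$, we have $q_t\le\mathbf 1(J_t\ne0)$ outside $U(\xi,\delta)$. Hence, a.s. and for all $\delta>0$, the supremum of $Q_n$ outside $U(\xi,\delta)$ has upper limit at most $1-\kappa\le\varepsilon<\kappa$. Every sequence of maximizers must therefore converge to $\xi$. ∎

*Example 3 (independence at single points):* Let $\Theta$ and $h$ be as in Remark 2.1(i). Fix $n$ and $0<H\le1/2$, and put $\delta=\frac12e^{-nH^2/k}$. We construct continuous functions $q_1,\dots,q_n$ whose values at each $\theta$ are i.i.d. uniform on $[-1,1]$. They satisfy the local Lipschitz condition with infinite radius, and

$$\mathrm Eb_t(\theta)^p\le CH^pV_p(\delta^\alpha),\qquad \mathrm E\sup_\theta|Z_n(\theta)|\ge H/24, \tag{6.3}$$

where $C$ depends only on $k,\alpha,p$.

Let $\xi$ be uniform on the cube. Put $d_0(\theta,x)=\max_i\operatorname{dist}(\theta_i-x_i,\mathbb Z)^\alpha$, a pseudometric with $d_0\le d$, and let $\varphi(\theta)=(1-d_0(\theta,\xi)/\delta^\alpha)_+$. The law of $\varphi(\theta)$ does not depend on $\theta$, and

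$$\mathrm P(\varphi(\theta)>0)=(2\delta)^k=e^{-nH^2}.$$

For $0\le u\le1$, the map $T_u(x)=x+uH(1-x^2)/2$ is an increasing bijection of $[-1,1]$ with derivative $1-uHx$. Let $\nu$ be the uniform law on $[-1,1]^n$, and let $\sigma$ have $\nu$-density $\frac12\mathbf 1(\sum_tx_t\le0)$. Thus $\sigma$ has mass $1/4$. Since $-\log(1-y)\le y+y^2$ for $|y|\le1/2$,

$$\prod_t(1-uHx_t)^{-1}\le e^{nH^2}\quad\text{whenever }\sum_tx_t\le0.$$

The image $\sigma_u$ of $\sigma$ under coordinatewise application of $T_u$ therefore has $\nu$-density at most $\frac12e^{nH^2}$. For $u=0$ the density is at most $\frac12$. Consequently $\bar\sigma=\mathrm E\sigma_{\varphi(\theta)}$, which does not depend on $\theta$, has density at most one. So $\nu-\bar\sigma$ is a nonnegative measure of mass $3/4$.

Independently of $\xi$, proceed as follows. With probability $1/4$, draw $X$ from $4\sigma$ and put $q_t(\theta)=T_{\varphi(\theta)}(X_t)$. Otherwise draw $Y$ from $\frac43(\nu-\bar\sigma)$ and put $q_t\equiv Y_t$. For every $\theta$ the vector $(q_t(\theta))_{t\le n}$ has law $\nu$, so $Z_n=Q_n$.

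Lemma A.5 allows $b_t(\theta)=\frac52H/(\delta^\alpha+d_0(\theta,\xi))$. The volume calculation in Remark 2.1(i) then gives the first bound in (6.3). The function $\varphi$ takes both values $0$ and $1$, so on the first branch

$$2\sup_\theta|Q_n(\theta)|\ge\frac H{2n}\sum_t(1-X_t^2).$$

By the symmetry $x\mapsto-x$, each $X_t^2$ has mean $1/3$ under $4\sigma$. This gives the second bound. ∎

## Appendix

**Lemma A.1.** *Let $\mathcal F\subseteq C(\Theta)$ and $v\in\mathbb R$. Suppose that for every probability measure $\mu$ some $g\in\mathcal F$ satisfies $\int g\,d\mu>v$. Then a finite convex combination of members of $\mathcal F$ exceeds $v$ everywhere.*

*Proof.* Otherwise the convex hull of $\mathcal F$ misses the open convex set $O=\{f\in C(\Theta):\min f>v\}$. The Hahn–Banach and Riesz theorems give a nonzero signed measure $\mu$ with $\int g\,d\mu\le\int f\,d\mu$ for $g\in\mathcal F$, $f\in O$. As $O$ is stable under adding nonnegative functions, $\mu\ge0$. Normalizing $\mu$ and letting $f\downarrow v$ contradicts the hypothesis. ∎

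**Lemma A.2.** *Let $\Theta$ be $p$-polar. Let $c:\Theta\to(0,\infty)$ and $\eta:\Theta\to(0,\infty]$ be arbitrary, and let $\gamma>0$. There are finitely many points $\theta_i$, weights $w_i\ge0$, and $a>0$ such that $\sum_iw_ic(\theta_i)=\gamma$ and*

$$\sum_i\frac{w_i\,\mathbf 1(d(x,\theta_i)<\eta(\theta_i))}{(a+d(x,\theta_i))^p}\ge1\quad\text{for all }x\in\Theta. \tag{A.1}$$

*Proof.* Every potential $W^\mu$ is lower semicontinuous. If one were finite everywhere, some closed set $K=\{W^\mu\le M\}$ would have positive mass. Then $\mu'=\mu(\cdot\mid K)$ would satisfy $\int W^{\mu'}d\mu'\le M/\mu(K)$, contradicting polarity. So each $\mu$ has a point $\theta$ with $W^\mu(\theta)=\infty$.

Consider the continuous functions

$$g_{\theta,a}(x)=\frac{(1-d(x,\theta)/\eta(\theta))_+}{c(\theta)\,(a+d(x,\theta))^p}.$$

If $W^\mu(\theta)=\infty$, its defining integral diverges on every neighborhood of $\theta$. Monotone convergence then gives $\int g_{\theta,a}\,d\mu\to\infty$ as $a\downarrow0$. By Lemma A.1, some convex combination $\sum_i\lambda_ig_{\theta_i,a_i}$ exceeds $1/\gamma$ everywhere. Take $w_i=\gamma\lambda_i/c(\theta_i)$ and $a=\min_ia_i$. ∎

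**Lemma A.3.** *If $\Theta$ is not $p$-polar, there is a nonatomic probability measure $\mu$ such that $\sup_\theta W^\mu(\theta)<\infty$ and $\psi(r):=\sup_\theta\mu(U(\theta,r))=o(r^p)$ as $r\downarrow0$.*

*Proof.* Take $\mu_0$ with $\int W^{\mu_0}d\mu_0<\infty$. For $\mu_0$-almost every $x$ the potential is finite, and hence

$$\int_{U(x,1/j)}d(x,y)^{-p}\mu_0(dy)\to0\quad\text{as }j\to\infty.$$

By Egorov's theorem and inner regularity, there is a compact $K$ of positive mass on which this convergence is uniform and $W^{\mu_0}\le M$ for some finite $M$. In particular, $\sup_{x\in K}\mu_0(U(x,r))=o(r^p)$.

Put $\mu=\mu_0(\cdot\mid K)$. Given $\theta$, let $x$ be a nearest point of $K$. Then $d(x,y)\le2d(\theta,y)$ for $y\in K$, so

$$W^\mu(\theta)\le2^pM/\mu_0(K),\qquad\mu(U(\theta,r))\le\mu_0(U(x,2r))/\mu_0(K).$$

A measure with bounded potential has no atoms. ∎

*Proof of Theorem 3.1.* Part (b) was shown in Example 1. For (a), we have a.s.

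$$|Q_n(\theta')|\le|Q_n(\theta)|+B_n(\theta')d(\theta,\theta')\quad\text{for }\theta\in U(\theta',\eta(\theta')).$$

Let $n\to\infty$ and then let $\theta\to\theta'$ along a sequence in the dense set. By (3.1), $Q_n(\theta')\to0$ i.p. [a.s.] for every $\theta'$.

Fix $\gamma>0$. Apply Lemma A.2 with $c(\theta)$ equal to one plus the relevant quantity in (3.1). Outside a finite union of null sets, whenever $d(x,\theta_i)<\eta(\theta_i)$,

$$|Q_n(x)|\le(a+d(x,\theta_i))\max\{|Q_n(\theta_i)|/a,\;B_n(\theta_i)\}. \tag{A.2}$$

Multiplying (A.1) by $|Q_n(x)|^p$ gives

$$\sup_x|Q_n(x)|^p\le a^{-p}\sum_iw_i|Q_n(\theta_i)|^p+\sum_iw_iB_n(\theta_i)^p.$$

The first sum tends to zero i.p. [a.s.]. In the i.p. case, Markov's inequality yields $\limsup_n\mathrm P(\sup_x|Q_n(x)|^p>2\varepsilon)\le\gamma/\varepsilon$ for every $\varepsilon>0$. In the a.s. case we obtain $\mathrm E\limsup_n\sup_x|Q_n(x)|^p\le\gamma$. Now let $\gamma\downarrow0$. ∎

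*Proof of Theorem 3.2.* Let $0<v<V_p(a)$. Lemma A.1 gives points $\theta_i$ and a probability vector $(\lambda_i)$ with $\sum_i\lambda_i(a+d(x,\theta_i))^{-p}>v$ for all $x$. By (A.2),

$$v\sup_x|Q(x)|^p\le\sum_i\lambda_i\max\{|Q(\theta_i)|/a,\;B(\theta_i)\}^p\quad\text{a.s.}$$

Taking expectations and letting $v\uparrow V_p(a)$ proves (3.2). For (3.3), use in the same way that $d(x,y)\le a$ implies

$$|Q(x)-Q(y)|\le B(\theta_i)\big(d(x,\theta_i)+d(y,\theta_i)\big)\le2B(\theta_i)(a+d(x,\theta_i)).$$

The case of equality is Example 1. ∎

*Proof of Corollary 4.1.* Put $B_n=n^{-1}\sum_{t\le n}b_t$. Taking expectations in (2.1) shows that $Z_n$ has local Lipschitz bounds $B_n+\mathrm EB_n$. By Jensen's inequality $\sup_n\mathrm EB_n(\theta)^p<\infty$, so Theorem 3.1(a) applies to $Z_n$. ∎

The next lemma rests on a duality between low-order marginals and low-degree polynomials. This idea is familiar from approximate inclusion–exclusion (Linial and Nisan, 1990) and bounded indistinguishability (Bogdanov et al., 2016).

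**Lemma A.4.** *For each integer $m\ge1$ there is a constant $\gamma_m>0$, depending only on $m$, with the following property. Let $S\subseteq\Theta$ be finite, let $(\lambda_s)$ be a probability vector on $S$, and let $r,M>0$ satisfy*

$$M\sum_{s':\,d(s,s')<4r}\lambda_{s'}\le1\quad\text{for all }s\in S. \tag{A.3}$$

*Put $\varphi_s(\theta)=\min\{1,(2-d(\theta,s)/r)_+\}$. There are probability laws $P^\pm$ on the functions $\max_{s\in A}\varphi_s$, $A\subseteq S$, with $\max\emptyset=0$, such that*

$$\sum_s\lambda_s\delta_{\varphi_s}-\delta_0\qquad\text{and}\qquad\frac{\gamma_m}M(P^+-P^-)$$

*have the same image under $f\mapsto f|_F$ whenever $|F|\le m$.*

*Proof.* Order $S$. Successively choose finite unions of intervals $I_s\subseteq[0,1)$ of total length $M\lambda_s$, with $I_s$ disjoint from every earlier $I_{s'}$ for which $d(s,s')<4r$. Condition (A.3) leaves enough room at each step.

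Let $X$ and $X_s$, $s\in S$, be independent and uniform on $[0,1)$, and put $A=\{s:X\in I_s\}$. Then $\mathrm P(s\in A)=M\lambda_s$. Distinct points of $A$ are at distance at least $4r$, so the sets $\{\varphi_s>0\}$, $s\in A$, are disjoint. For $0\le u\le1$ define

$$f_u=\max\{\varphi_s:s\in A,\ X_s<u\}.$$

Fix $F$ with $|F|\le m$ and a function $G:\mathbb R^F\to\mathbb R$. The set $A_F=\{s\in A:\varphi_s|_F\ne0\}$ has at most $m$ elements, and

$$\mathrm E[G(f_u|_F)\mid A]=\sum_{A'\subseteq A_F}u^{|A'|}(1-u)^{|A_F|-|A'|}\,G\Big(\max_{s\in A'}\varphi_s|_F\Big).$$

Thus $g(u)=\mathrm EG(f_u|_F)$ is a polynomial of degree at most $m$, with

$$g'(0)=\mathrm E\sum_{s\in A}\big[G(\varphi_s|_F)-G(0)\big]=M\sum_s\lambda_s\big[G(\varphi_s|_F)-G(0)\big].$$

By Lagrange interpolation, $g'(0)=\sum_{i=0}^mc_ig(i/m)$ for every polynomial of degree at most $m$, with coefficients depending only on $m$. The $c_i$ sum to zero and do not all vanish. Write $c_i^\pm$ for their positive and negative parts, and put

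$$\gamma_m=\sum_ic_i^+=\sum_ic_i^-,\qquad P^\pm=\gamma_m^{-1}\sum_ic_i^\pm\operatorname{Law}(f_{i/m}).$$

These laws depend on neither $F$ nor $G$. Equating the two expressions for $g'(0)$ proves the claim. ∎

**Lemma A.5.** *Let $d$ be any pseudometric, and let $\varphi:\Theta\to[0,1]$ be $r^{-1}$-Lipschitz and vanish outside $U(x,3r)$. Then for all $\theta,\theta'$,*

$$|\varphi(\theta)-\varphi(\theta')|\le\frac{5\,d(\theta,\theta')}{r+d(\theta',x)}.$$

*Proof.* If $d(\theta',x)\le4r$, use $1/r\le5/(r+d(\theta',x))$. Otherwise $\varphi(\theta')=0$, and $\varphi(\theta)\ne0$ implies $d(\theta,\theta')\ge d(\theta',x)-3r\ge(r+d(\theta',x))/5$. ∎

*Proof of Theorem 4.3.* Constants $C$ depend only on $k,\alpha,p$. For lower bounds under $(\mathrm I_1)$ or $(\mathrm I_2)$ it suffices to have $\mathrm Eb_t(\theta)^p\le C$, since the summands can be multiplied by a small constant. For upper bounds we use that $Z_n$ has local Lipschitz bounds with $p$th moments at most $2^p$.

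*First row.* Put $a=n^{-1/2}$. Inequality (3.2) gives $R_0(n)\le CV_p(a)^{-1/p}$. For the reverse bound let $Q$ be the extremal function of Example 1, and let $\zeta$ be an independent symmetric sign. Put $H=\frac12V_p(a)^{-1/p}$, which is at most one because $a+d\le2$. Taking $q_t=\zeta HQ$ for all $t$ gives

$$\mathrm Eb_t(\theta)^p\le1,\qquad \mathrm E|Z_n(\theta)|^p\le a^p,\qquad\sup_\theta|Z_n(\theta)|=H.$$

Now apply (2.3).

*First column.* Always $R_j(n)\le2$. For $j=1,2$ the lower bound is Theorem 4.2 with $m_1=2$ and $\varepsilon=1/4$. From now on let $\alpha p\ge k$.

*Second row.* For $\delta\le1/2$ choose a grid $G_\delta$ of at most $(2/\delta)^k$ points, such that every point of the cube is within $\rho$-distance $\delta$ of the grid. By (3.3),

$$\mathrm E\sup_\Theta|Z_n|\le \mathrm E\max_{G_\delta}|Z_n|+4V_p(\delta^\alpha)^{-1/p}. \tag{A.4}$$

Under $(\mathrm I_1)$, Hoeffding's lemma bounds the first term on the right by $(2n^{-1}\log(2|G_\delta|))^{1/2}$. If $\alpha p=k$, take $\log(1/\delta)=n^{p/(p+2)}$. If $\alpha p>k$, take $\delta=n^{-K}$ with $K$ a sufficiently large constant. This proves the upper bounds.

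For the lower bounds use Example 3. If $\alpha p=k$, take $H=\frac12n^{-1/(p+2)}$, so that

$$H^pV_p(\delta^\alpha)\le CH^p(1+nH^2)\le C.$$

If $\alpha p>k$, take $H=c(n^{-1}\log n)^{1/2}$, where $0<c\le1/2$ and $c^2(\alpha p-k)/k<p/2$. Then $H^pV_p(\delta^\alpha)\le CH^pn^{c^2(\alpha p-k)/k}\le C$. In both cases (6.3) gives the claim.

*Third row.* Independent symmetric signs, constant in $\theta$, give the lower bound.

For the upper bound, let $X_1,\dots,X_n$ be independent with $|X_t|\le2$ and $\mathrm EX_t^2\le v$. The inequality $e^y\le1+y+\frac12y^2e^{|y|}$ gives, for $\lambda>0$,

$$\log \mathrm E\exp\Big(\pm\lambda\sum_t(X_t-\mathrm EX_t)\Big)\le\tfrac12nv\lambda^2e^{2\lambda}.$$

By Jensen's inequality, the expected maximum of the absolute values of $N$ such centered averages, however they are coupled, is at most

$$\frac{\log(2N)}{n\lambda}+\tfrac12v\lambda e^{2\lambda}. \tag{A.5}$$

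Put $\delta_j=\exp(-2^j)$ for $0\le j\le J=\lceil p\log_2n\rceil$, and $x_j=\alpha2^{j-4}$. For $j\ge1$, link each $\theta\in G_{\delta_j}$ to a point $\theta'\in G_{\delta_{j-1}}$ within $\rho$-distance $\delta_{j-1}$. By $(\mathrm I_2)$, the increments $X_t=q_t(\theta)-q_t(\theta')$ are independent, and

$$\mathrm EX_t^2\le2\mathrm E|X_t|\le2\delta_{j-1}^\alpha=2e^{-8x_j}.$$

Apply (A.5) with $\log(2N)\le C2^j$ and $\lambda=\min\{x_j,\,e^{x_j}n^{-1/2}\}$. The expected largest absolute increment of $Z_n$ over the links at level $j$ is at most

$$C\big(n^{-1}+2^je^{-x_j}n^{-1/2}\big).$$

The sum over $1\le j\le J$ is at most $C(n^{-1}\log n+n^{-1/2})\le Cn^{-1/2}$. Also $\mathrm E\max_{G_{\delta_0}}|Z_n|\le Cn^{-1/2}$. Following the links therefore gives $\mathrm E\max_{G_{\delta_J}}|Z_n|\le Cn^{-1/2}$. Finally, (2.3) yields $V_p(\delta_J^\alpha)^{-1/p}\le C2^{-J/p}\le C/n$, and (A.4) completes the proof. ∎

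*Proof of Theorem 5.1.* Let $\Theta^*$ be $p$-polar, and let $\eta$ be the common radius. Apply Lemma A.2 on $\Theta^*$ with radius $\eta/2$ and $c\equiv1+\sup_\theta\limsup_n\mathrm EB_n(\theta)^p$. Replace each $\theta_i$ by a point of $\Theta$ at distance less than $\min\{a,\eta/2\}$. Then (A.1) holds with radius $\eta$ and weights $2^pw_i$, and the proof of Theorem 3.1(a) applies.

If $\Theta^*$ is not $p$-polar, restrict the functions of Theorem 3.1(b) from $\Theta^*$ to $\Theta$. Their suprema remain equal to one by continuity. ∎
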